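\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hh}{\mathcal{H}}

\title{\Large\bf A short proof of the duality for\\
price-impact martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Deng, Huang and Norgilas proved that, under quadratic temporary
price impact, the semi-static superhedging price of an upper semicontinuous
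claim is the value of a transport problem penalized by a squared distance to
the martingales. We give a shorter proof of their theorem, with the same
hypotheses and all of its conclusions. First, we obtain an optimal law directly,
as a subgradient of the superhedging price in compactly supported directions.
Second, we identify the penalty by one orthogonal projection. The proof uses no
transport duality, no minimax theorem, no compactness of sets of measures and no
local martingales.
\end{abstract}

\section{Introduction}

The duality of martingale optimal transport (MOT), due to Beiglb\"ock,
Henry-Labord\`ere and Penkner~\cite{BHP13} in discrete time, equates the cost of
the cheapest semi-static superhedge of a claim $\Phi$ with its largest
expectation over the martingale laws that match the call quotes. Bayraktar,
Deng, Huang and Norgilas~\cite{BDHN26} add a quadratic cost to every order in
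the underlying and call the resulting problem price-impact MOT. Their main
theorem \cite[Theorem~2.2]{BDHN26}, on which the sequel \cite{BDHN27} also
rests, identifies the superhedging price as
\[
 D_\kappa(\Phi)=\sup_{\Q\in\Pi(\mu)}\bigl\{\E_\Q[\Phi]-I_\kappa(\Q)\bigr\}.
\]
Here $\Pi(\mu)$ contains all laws with the quoted marginals, and $I_\kappa(\Q)$
is the best expected net gain from trading under $\Q$. The theorem also reduces
the class of hedges, decides when the value is finite, gives an optimal law and
expresses $I_\kappa$ as a squared distance to the martingales.

The proof in \cite[Section~6.1]{BDHN26} has four parts. The penalty is computed
by constructing optimal square-integrable holdings, which are compared with all
admissible strategies through a theorem of Jacod and Shiryaev~\cite{JS98} on
local martingales. The set $\Pi(\mu)$ is shown to be weakly compact, with upper
semicontinuous payoff integrals. The multimarginal transport duality is imported
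from \cite[Proposition~2.1]{BHP13}, which relies on Kellerer's
theorem~\cite{Kel84}. Sion's minimax theorem~\cite{Sion58} then joins these
parts.

A second approach to such dualities applies the Hahn--Banach theorem on the side
of the hedges; see Edwards~\cite{Edw10} for classical transport and Beiglb\"ock,
Nutz and Touzi~\cite[Section~6]{BNT17} for MOT. Cheridito, Kupper and
Tangpi~\cite{CKT15} combine it with Dini's lemma and the Daniell--Stone theorem
to represent increasing convex functionals of continuous claims. In
\cite[Proposition~3.1]{CKT17} they treat convex trading costs, for nonnegative
prices, without terminal liquidation and under a no-arbitrage condition. Bartl,
Cheridito, Kupper and Tangpi~\cite[Theorems~2.1 and~2.2]{BCKT17} pass from
continuous to upper semicontinuous claims by approximation and Prokhorov's
theorem. For frictionless dynamic trading, Pennanen and
Perkki\"o~\cite[Section~3.3]{PP19} take a subgradient at the semicontinuous
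claim itself, in the dual of a weighted space of continuous functions. They
identify it by a tightness criterion and a conjugacy theorem for integral
functionals.

Our proof belongs to this second approach and is closest to \cite{BCKT17,PP19}.
We also take a subgradient of the price at $\Phi$, but only in continuous,
compactly supported directions, where it is automatically a measure. Monotone
convergence and one tail estimate extend the subgradient inequality to lower
semicontinuous directions (Proposition~\ref{prop:subgradient}). This suffices,
because a continuous trading gain minus $\Phi$ is lower semicontinuous. The
duality, the reduction of the hedges and the existence of an optimal law then
come from one chain of inequalities. The tail estimate is of the kind used in
Choquet's representation theorem for adapted spaces~\cite{Cho62}, and cheap
out-of-the-money options play the same role in \cite[Condition~(3.1)]{CKT17}.

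For the penalty, we never construct optimal holdings. We start instead from two
observations that appear in \cite{BDHN26} but are not used there to prove the
theorem. Admissible strategies are bounded \cite[Remark~2.3]{BDHN26}, and this
removes the need for local martingales. The penalty is comparable to the mean
squared drift \cite[Proposition~4.1(ii)]{BDHN26}. We check this directly,
infinite values included, which decides both when the penalty is finite and when
it is zero. The distance formula is then Pythagoras' theorem, since the
martingales are the orthogonal complement of the impact processes.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:main} recalls the
model, states the theorem and outlines the argument. Section~\ref{sec:proof}
gives the complete proof.

\subsection{Notation}

We write $x\cdot y$ or $\langle x,y\rangle$ for the Euclidean inner product,
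$|x|$ for the norm, $r^+:=\max\{r,0\}$ and $x_{0:i}:=(x_0,\ldots,x_i)$. For a
Euclidean space $A$, the set $\Pc_r(A)$ contains the Borel probability measures
with finite moment of order $r$. The real Borel functions on $A$ of at most
linear growth form the space $B_1(A)$. Its continuous elements form $C_1(A)$,
and those that also have compact support form $C_c(A)$. Inequalities between
functions hold at every point.

\section{Model and Duality}\label{sec:main}

The setting is that of \cite[Section~2]{BDHN26}.

\subsection{The market}

There are $d\geq1$ assets and dates $0,\ldots,N$, with $N\geq1$. Prices are the
coordinates $X_i=(X_i^1,\ldots,X_i^d)$ on $\Omega:=(\R^d)^{N+1}$, and
$\Fc_i:=\sigma(X_{0:i})$. For every date $i$ and asset $a$ we are given a law
$\mu_i^a\in\Pc_1(\R)$ and an impact coefficient $\kappa_i^a>0$. Put
$K_i:=\operatorname{diag}(\kappa_i^1,\ldots,\kappa_i^d)$.

A \emph{static payoff} and its cost are
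\[
 v=\sum_{i,a}\varphi_i^a(X_i^a),\qquad
 \mu(v):=\sum_{i,a}\int_\R\varphi_i^a\,d\mu_i^a,\qquad
 \text{where }\varphi_i^a\in C_1(\R).
\]
The cost is the integral of $v$ under $\bigotimes_{i,a}\mu_i^a$, so it depends
only on $v$. Let $\Lambda$ be the space of static payoffs. Finite portfolios of
cash, forwards and calls give the subspace $\Vc$ spanned by the functions $1$,
$X_i^a$ and $(X_i^a-k)^+$, $k\in\R$. It contains $(|X_i^a|-R)^+$ for $R\geq0$,
and hence the weight
\[
 w:=1+\sum_{i,a}|X_i^a|.
\]
A Borel function $f$ lies in $B_1(\Omega)$ exactly when $|f|\leq cw$ for some
constant $c$.

A \emph{strategy} $H=(H_i)_{i=0}^{N-1}$ consists of holdings $H_i=h_i(X_{0:i})$,
where the $h_i$ are Borel and $\R^d$-valued. With $H_{-1}=H_N=0$ and
$\Delta H_i:=H_i-H_{i-1}$, its net gain is
\begin{equation}\label{eq:gain}
 G_\kappa(H):=\sum_{i=0}^{N-1}H_i\cdot(X_{i+1}-X_i)
 -\frac12\sum_{i=0}^N\langle\Delta H_i,K_i\Delta H_i\rangle.
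\end{equation}
The class $\Hh$ of \emph{admissible} strategies is defined by the condition
$G_\kappa(H)\geq-cw$ for some $c\geq0$. The strategies with bounded continuous
$h_i$ form the subclass $\Hh_b$. Note that $G_\kappa(H)$ is concave in $H$, and
that $G_\kappa(H)\in C_1(\Omega)$ for $H\in\Hh_b$.

\subsection{Superhedging and the primal problem}

For $\Phi\in B_1(\Omega)$, the superhedging price and its restricted version are
\begin{align*}
 D_\kappa(\Phi)&:=\inf\{\mu(v):\ v\in\Lambda,\ H\in\Hh,\ v+G_\kappa(H)\geq\Phi\},\\
 p(\Phi)&:=\inf\{\mu(v):\ v\in\Vc,\ H\in\Hh_b,\ v+G_\kappa(H)\geq\Phi\}.
\end{align*}
Let $\Pi(\mu)$ be the set of $\Q\in\Pc_1(\Omega)$ under which every $X_i^a$ has
law $\mu_i^a$. The penalty of $\Q\in\Pc_1(\Omega)$ and the primal value are
\begin{equation}\label{eq:primal}
 I_\kappa(\Q):=\sup_{H\in\Hh}\E_\Q[G_\kappa(H)]\in[0,\infty],\qquad
 P_\kappa(\Phi):=\sup_{\Q\in\Pi(\mu)}\bigl\{\E_\Q[\Phi]-I_\kappa(\Q)\bigr\}.
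\end{equation}
We have the weak duality
\begin{equation}\label{eq:weak}
 P_\kappa(\Phi)\leq D_\kappa(\Phi)\leq p(\Phi)<\infty.
\end{equation}
For the first inequality, integrate $v+G_\kappa(H)\geq\Phi$ under
$\Q\in\Pi(\mu)$. The second holds by inclusion. For the third, take $H=0$ and
let $v$ be a large multiple of $w$.

\subsection{Duality}

For $\Q\in\Pc_1(\Omega)$, denote the conditional drifts by
$b_i^\Q:=\E_\Q[X_{i+1}-X_i\mid\Fc_i]$, $0\leq i<N$, and the space of
square-integrable $\R^d$-valued $(\Fc_i)$-martingales by $\Mc_2(\Q)$.

\begin{theorem}[{\cite[Theorem~2.2]{BDHN26}}]\label{thm:main}
Let $\Phi\in B_1(\Omega)$ be upper semicontinuous.
\begin{enumerate}
\item[\textup{(i)}] The three values agree:
\[
 P_\kappa(\Phi)=D_\kappa(\Phi)=p(\Phi)\in[-\infty,\infty).
\]
They are finite if and only if some $\Q\in\Pi(\mu)$ has
$b_i^\Q\in L^2(\Q;\R^d)$ for all $i<N$, and then the supremum defining
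$P_\kappa(\Phi)$ is attained.

\item[\textup{(ii)}] If $\Q\in\Pc_2(\Omega)$, then
\begin{equation}\label{eq:representation}
 I_\kappa(\Q)=\min_{M\in\Mc_2(\Q)}\frac12\,\E_\Q\sum_{i=0}^N
 \langle M_i-X_i,K_i^{-1}(M_i-X_i)\rangle,
\end{equation}
with a unique minimizer. A law $\Q\in\Pc_1(\Omega)$ has $I_\kappa(\Q)=0$ if and
only if $X$ is a martingale under it.
\end{enumerate}
\end{theorem}

\subsubsection{Outline of the proof}

Suppose that $p(\Phi)$ is finite. We shall find $\Q\in\Pi(\mu)$ such that
\[
 p(\Phi)+\E_\Q[f]\leq p(\Phi+f)
 \qquad\text{for all lower semicontinuous }f\in B_1(\Omega).
\]
Take $f=G_\kappa(H)-\Phi$ with $H\in\Hh_b$. The right-hand side is then the
price of a trading gain, so it is at most zero. Hence
$p(\Phi)\leq\E_\Q[\Phi]-\E_\Q[G_\kappa(H)]$. The same $\Q$ serves for every $H$,
which is why no infimum and supremum have to be interchanged.

\begin{remark}[Other trading costs]
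Let an order $u$ at date $i$ cost $c_i(X_{0:i},u)\geq0$ instead of
$\frac12\langle u,K_iu\rangle$. Suppose that $c_i$ is continuous, convex in $u$
and zero at $u=0$, and that for every $r$ there is $C_r$ with
$c_i(X_{0:i},u)\leq C_rw$ for $|u|\leq r$. The proofs of
Proposition~\ref{prop:fixed}(i)--(ii) and Proposition~\ref{prop:subgradient} use
nothing else about the costs. So the three values still agree, and the primal
value is attained when finite. This covers frictionless MOT and the two variants
in \cite[Remarks~2.3 and~2.4]{BDHN26}.
\end{remark}

\section{Proofs}\label{sec:proof}

Besides basic integration theory and orthogonal projection in a Hilbert space,
we use three textbook facts.
\begin{itemize}
\item \emph{Hahn--Banach} \cite[Theorem~III.5]{RS80}. If $\rho$ is a real-valued
convex function on a real vector space and $\rho(0)=0$, then there is a linear
functional $L\leq\rho$.
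\item \emph{Riesz} \cite[Theorem~2.14]{Rud87}. A positive linear functional on
$C_c(\R^n)$ is the integral with respect to a positive Borel measure that is
finite on compact sets.
\item \emph{Lusin} \cite[Corollary to Theorem~2.24]{Rud87}. Under a Borel
probability measure on $\R^n$, a real Borel function with $|h|\leq c$ is the
almost sure limit of continuous functions with the same bound.
\end{itemize}

\subsection{The penalty under a fixed law}

The argument for the first two parts below is that of
\cite[Remark~2.3]{BDHN26}.

\begin{proposition}\label{prop:fixed}
Let $\Q\in\Pc_1(\Omega)$ and $b:=(b_0^\Q,\ldots,b_{N-1}^\Q)$.
\begin{enumerate}
\item[\textup{(i)}] $\Hh$ is the vector space of all bounded strategies.
\item[\textup{(ii)}] $I_\kappa(\Q)=\sup_{H\in\Hh_b}\E_\Q[G_\kappa(H)]$.
\item[\textup{(iii)}] There are constants $0<\lambda_-\leq\lambda_+<\infty$ such
that, in $[0,\infty]$,
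\[
 \frac{\E_\Q[|b|^2]}{2\lambda_+}\leq I_\kappa(\Q)
 \leq\frac{\E_\Q[|b|^2]}{2\lambda_-}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $H$ is bounded, then $|G_\kappa(H)|\leq Cw$, where $C$ depends on $H$
only through its bound. Conversely, let $G_\kappa(H)\geq-cw$. Fix $i<N$, a
history $x_{0:i}$ and a unit vector $e\in\R^d$. For $t>0$, continue the history
by the constant value $x_i-te$. Since the costs are nonnegative, admissibility
on this path gives
\[
 \alpha-t\,e\cdot h_i(x_{0:i})\geq-c\bigl(\beta+N\sqrt d\,t\bigr),
\]
with $\alpha,\beta$ independent of $t$. Letting $t\to\infty$ and then varying
$e$, we get $|h_i(x_{0:i})|\leq cN\sqrt d$.

(ii) Let $H\in\Hh$. By (i) and Lusin's theorem, applied to each component of
$h_i$ under the law of $X_{0:i}$, there are uniformly bounded $H^{(n)}\in\Hh_b$
that converge to $H$ $\Q$-a.s. Their gains converge $\Q$-a.s.\ and are dominated
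by a multiple of $w$. Thus $\E_\Q[G_\kappa(H^{(n)})]\to\E_\Q[G_\kappa(H)]$.

(iii) The sum $\sum_i\langle\Delta H_i,K_i\Delta H_i\rangle$ is a positive
definite quadratic form in $H\in\R^{dN}$, because $H_{-1}=0$. Let $\lambda_-$
and $\lambda_+$ be its extreme eigenvalues. For bounded $H$, conditioning in
\eqref{eq:gain} gives
\[
 \E_\Q\Bigl[H\cdot b-\frac{\lambda_+}2|H|^2\Bigr]\leq\E_\Q[G_\kappa(H)]
 \leq\E_\Q\Bigl[H\cdot b-\frac{\lambda_-}2|H|^2\Bigr].
\]
The last integrand is at most $|b|^2/(2\lambda_-)$, which proves the upper
bound. For the lower bound, take
$H_i=\lambda_+^{-1}b_i^\Q\mathbf 1_{\{|b_i^\Q|\leq n\}}$ and let $n\to\infty$.
\end{proof}

\subsection{A subgradient of the superhedging price}

\begin{proposition}\label{prop:subgradient}
Let $\Phi\in B_1(\Omega)$ satisfy $p(\Phi)>-\infty$. There is $\Q\in\Pi(\mu)$
such that
\begin{equation}\label{eq:subgradient}
 \int f\,d\Q\leq\rho(f):=p(\Phi+f)-p(\Phi)
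\end{equation}
for every lower semicontinuous $f\in B_1(\Omega)$.
\end{proposition}

\begin{proof}
By the definition of $p$, the function $\rho$ is nondecreasing, $\rho(0)=0$, and
\begin{equation}\label{eq:translation}
 \rho(f+v)=\rho(f)+\mu(v),\qquad f\in B_1(\Omega),\ v\in\Vc.
\end{equation}
It is real-valued, since $|f|\leq cw$ implies $|\rho(f)|\leq c\mu(w)$. It is
convex: by concavity of $G_\kappa$, a convex combination of superhedges covers
the same combination of the claims.

\smallskip
\noindent\emph{Step 1: the measure.} The Hahn--Banach theorem gives a linear
functional $L\leq\rho$ on $C_c(\Omega)$. If $f\leq0$, then
$L(f)\leq\rho(f)\leq0$, so $L$ is positive. Its Riesz measure $\Q$ satisfies
\eqref{eq:subgradient} for $f\in C_c(\Omega)$. A nonnegative lower
semicontinuous $f\in B_1(\Omega)$ is the increasing limit of the nonnegative
functions
\[
 f_n(x):=\min\Bigl\{\inf_{y\in\Omega}\bigl(f(y)+n|x-y|\bigr),\ (n-|x|)^+\Bigr\},
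\]
which lie in $C_c(\Omega)$. As $\int f_n\,d\Q\leq\rho(f_n)\leq\rho(f)$, monotone
convergence proves \eqref{eq:subgradient} for such $f$. In particular,
$\int w\,d\Q\leq\mu(w)$.

\smallskip
\noindent\emph{Step 2: the tails.} For $R>0$, put
$v_R:=2\sum_{i,a}(|X_i^a|-R)^+\in\Vc$. The marginals have finite first moments,
so $\mu(v_R)\to0$ as $R\to\infty$. Since $v_R-2w$ is bounded, $g:=(w-v_R)^+$
belongs to $C_c(\Omega)$. From $-w\leq-g\leq v_R-w$ we get
\[
 -\int w\,d\Q\leq\int(-g)\,d\Q\leq\rho(-g)\leq\rho(v_R-w)=\mu(v_R)-\mu(w).
\]
Letting $R\to\infty$ and using Step~1, we conclude that $\int w\,d\Q=\mu(w)$.

\smallskip
\noindent\emph{Step 3: signed functions and marginals.} By Step~2 and
\eqref{eq:translation}, adding $cw$ to $f$ adds $c\mu(w)$ to both sides of
\eqref{eq:subgradient}. As $f+cw\geq0$ for large $c$, Step~1 gives
\eqref{eq:subgradient} for every lower semicontinuous $f\in B_1(\Omega)$. The
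choices $f=\pm v$ now show that $\int v\,d\Q=\mu(v)$ for $v\in\Vc$. Thus $\Q$
has mass one, and
\[
 \E_\Q[(X_i^a-k)^+]=\int_\R(x-k)^+\,\mu_i^a(dx),\qquad k\in\R.
\]
Taking right derivatives in $k$ yields $\Q(X_i^a>k)=\mu_i^a((k,\infty))$. Hence
$\Q\in\Pi(\mu)$.
\end{proof}

\subsection{Duality and the penalty representation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $p(\Phi)=-\infty$, the three values agree by \eqref{eq:weak}. Otherwise,
take $\Q$ from Proposition~\ref{prop:subgradient}. For $H\in\Hh_b$, the function
$G_\kappa(H)-\Phi\in B_1(\Omega)$ is lower semicontinuous, and $(0,H)$
superhedges $G_\kappa(H)$. Therefore
\[
 p(\Phi)+\E_\Q[G_\kappa(H)-\Phi]\leq p(G_\kappa(H))\leq0.
\]
Taking the supremum over $H\in\Hh_b$ and using Proposition~\ref{prop:fixed}(ii)
and \eqref{eq:weak}, we obtain
\[
 p(\Phi)\leq\E_\Q[\Phi]-I_\kappa(\Q)\leq P_\kappa(\Phi)\leq D_\kappa(\Phi)
 \leq p(\Phi).
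\]
So the three values agree, and $\Q$ is optimal. Since $\Phi$ is integrable under
every law in $\Pi(\mu)$, we have $P_\kappa(\Phi)>-\infty$ exactly when one of
these laws has finite penalty. By Proposition~\ref{prop:fixed}(iii), this means
that its drifts are square integrable.

\smallskip
(ii) For $\Q\in\Pc_1(\Omega)$, Proposition~\ref{prop:fixed}(iii) shows that
$I_\kappa(\Q)=0$ exactly when all drifts vanish, that is, when $X$ is a
martingale.

Now let $\Q\in\Pc_2(\Omega)$. Then $X$ belongs to the Hilbert space
$\prod_{i=0}^NL^2(\Fc_i,\Q;\R^d)$ of adapted processes, with inner product and
norm
\[
 (U,V):=\E_\Q\sum_{i=0}^N\langle U_i,K_i^{-1}V_i\rangle,\qquad\|U\|^2:=(U,U).
\]
By Proposition~\ref{prop:fixed}(i), the impact processes
$Z^H:=(K_i\Delta H_i)_{i=0}^N$, $H\in\Hh$, form a linear subspace $\Zc$.
Summation by parts gives
\begin{equation}\label{eq:parts}
 (U,Z^H)=\E_\Q\sum_{i=0}^NU_i\cdot\Delta H_i
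 =-\E_\Q\sum_{i=0}^{N-1}H_i\cdot(U_{i+1}-U_i).
\end{equation}
The last expression vanishes for all bounded strategies exactly when $U$ is a
martingale. Thus $\Mc_2(\Q)=\Zc^\perp$. Let $M^*$ be the orthogonal projection
of $X$ onto this closed subspace. It is the unique minimizer in
\eqref{eq:representation}, and the minimum is $\frac12\|Y\|^2$, where
$Y:=M^*-X\in\Zc^{\perp\perp}=\overline\Zc$. By \eqref{eq:gain},
\eqref{eq:parts} and $(M^*,Z^H)=0$,
\[
 \E_\Q[G_\kappa(H)]=(Y,Z^H)-\frac12\|Z^H\|^2
 =\frac12\|Y\|^2-\frac12\|Y-Z^H\|^2,\qquad H\in\Hh.
\]
Since $Y\in\overline\Zc$, the supremum over $H$ is $\frac12\|Y\|^2$. This proves
\eqref{eq:representation}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCKT17}
D.~Bartl, P.~Cheridito, M.~Kupper and L.~Tangpi.
Duality for increasing convex functionals with countably many marginal
constraints. \emph{Banach J. Math. Anal.} 11 (2017). Numbering as in
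arXiv:1509.08988.

\bibitem{BDHN26}
E.~Bayraktar, S.~Deng, D.~Huang and D.~Norgilas.
Price-impact martingale optimal transport. Preprint, arXiv:2611.17247.

\bibitem{BDHN27}
E.~Bayraktar, S.~Deng, D.~Huang and D.~Norgilas.
A coupled Brenier--Strassen theorem for martingale transport with price impact.
Preprint, arXiv:2612.50578.

\bibitem{BHP13}
M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner.
Model-independent bounds for option prices: a mass transport approach.
\emph{Finance Stoch.} 17 (2013), 477--501.

\bibitem{BNT17}
M.~Beiglb\"ock, M.~Nutz and N.~Touzi.
Complete duality for martingale optimal transport on the line.
\emph{Ann. Probab.} 45 (2017), 3038--3074.

\bibitem{CKT15}
P.~Cheridito, M.~Kupper and L.~Tangpi.
Representation of increasing convex functionals with countably additive
measures. arXiv:1502.05763.

\bibitem{CKT17}
P.~Cheridito, M.~Kupper and L.~Tangpi.
Duality formulas for robust pricing and hedging in discrete time.
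\emph{SIAM J. Financial Math.} 8 (2017). Numbering as in arXiv:1602.06177.

\bibitem{Cho62}
G.~Choquet. Le probl\`eme des moments.
\emph{S\'eminaire Choquet, Initiation \`a l'analyse} 1 (1962).

\bibitem{Edw10}
D.~A. Edwards. A simple proof in Monge--Kantorovich duality theory.
\emph{Studia Math.} 200 (2010), 67--77.

\bibitem{JS98}
J.~Jacod and A.~N. Shiryaev.
Local martingales and the fundamental asset pricing theorems in the
discrete-time case. \emph{Finance Stoch.} 2 (1998), 259--273.

\bibitem{Kel84}
H.~G. Kellerer. Duality theorems for marginal problems.
\emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.

\bibitem{PP19}
T.~Pennanen and A.-P. Perkki\"o.
Convex duality in nonlinear optimal transport.
\emph{J. Funct. Anal.} 277 (2019). Numbering as in arXiv:1710.10981.

\bibitem{RS80}
M.~Reed and B.~Simon.
\emph{Methods of Modern Mathematical Physics I: Functional Analysis}.
Revised edition, Academic Press, 1980.

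\bibitem{Rud87}
W.~Rudin. \emph{Real and Complex Analysis}. Third edition, McGraw-Hill, 1987.

\bibitem{Sion58}
M.~Sion. On general minimax theorems.
\emph{Pacific J. Math.} 8 (1958), 171--176.

\end{thebibliography}

\end{document}
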